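# Worst-Case Surrogate Models for Density Estimation with Subanalytic Quantities of Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate model that approximates a quantity of interest $f$ and its gradient is known to approximate its probability density function (PDF) at the same rate, if $\nabla f$ never vanishes and second derivatives stay bounded. We ask which surrogate of a given accuracy produces the worst PDF when both conditions are dropped. We assume that the input has a positive Lipschitz density on a cube, and that $f$ is subanalytic (e.g., analytic or semialgebraic), with any number of outputs. We prove that, up to a constant factor, no surrogate with value and gradient errors at most $\eta$ has a larger total variation ($L^1$) error than a translation of $f$ by $\eta$. For a scalar output, the worst-case error is therefore comparable to the largest probability that $f$ falls in an interval of length $\eta$, and it is $O(\eta)$ exactly when the PDF is bounded. As an application, we show that local or exponentially localized splines of degree $m\ge2$ recover the PDF at the rate $h^{\max\{1,(m+1)/k\}}$ for scalar $C^{\max\{k,m+1\}}$ functions of finite type $k\ge 2$, where $h$ is the grid spacing. No method that uses the same grid values has a better worst-case rate on this class.

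## 1. Introduction

In forward uncertainty propagation, one is given a random input $\alpha$ and seeks the distribution of an output $f(\alpha)$. When $f$ is expensive to evaluate, it is replaced by a surrogate $g$, and the PDF of $g(\alpha)$ is reported instead.

Ditkowski, Fibich, and Sagiv [9] observed that this can fail even when $g$ is uniformly close to $f$, since each spurious extremum of $g$ can create a singularity in its PDF. They proposed to require accuracy of the gradient as well. They showed that a $C^1$ error $\eta$ then yields a PDF error $O(\eta)$, provided that $|\nabla f|$ is bounded below and that the second derivatives are bounded.

The lower bound on $|\nabla f|$ excludes every model with an interior extremum or saddle. It also fails for the two-dimensional test function of [9] (see Sec. 6). Near a critical point, a surrogate can meet any $C^1$ tolerance and still have arbitrarily many spurious extrema.

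How much damage can such a surrogate do, and which one does the most? We show that for a subanalytic $f$, oscillations cost at most a constant factor more than a constant bias. For a scalar output on a cube, with a positive Lipschitz input density, our main result (Theorem 4.1) reads

$$
\sup_{|g-f|\le\eta,\ |\nabla (g-f)|\le\eta}\|p_f-p_g\|_1\ \asymp\ \|p_f-p_{f+\eta}\|_1\ \asymp\ \sup_y\,{\rm Prob}\{y\le f(\alpha)<y+\eta\}.
$$

The norm is understood as total variation when a PDF does not exist. The estimate holds for each individual $f$ and every $\eta>0$, however degenerate the critical points are. It also has a version for the joint distribution of several outputs.

The sensitivity of density estimation can thus be read from the output distribution alone. For an analytic $f$, the condition for a linear $L^1$ estimate is that $p_f$ be bounded. This condition is both necessary and sufficient.

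We then apply the theorem cell by cell to the spline method of [9], whose behavior for non-monotone $f$ was left open there [9, Sec. 4.2]. We obtain its sharp worst-case rate for functions of finite type (Theorem 5.2). In particular, the not-a-knot cubic spline converges at least at first order for every nonconstant analytic $f$, and at third order if $p_f$ is also bounded.

Sec. 2 fixes the notation and Sec. 3 reviews earlier work. Sec. 4 presents the main theorem and its consequences, Sec. 5 treats splines, and Sec. 6 gives examples. Limitations are discussed in Sec. 7. The longer proofs are in the appendices.

## 2. Settings and computational goals

Let $\Omega=[0,1]^d$. The input $\alpha\in\Omega$ has a Lipschitz density $c>0$, and we set
$$
\Gamma(c):=\frac{\max c+{\rm Lip}\,c}{\min c}.
$$
For $f:\Omega\to\mathbb R^n$, let $\mu_f$ be the distribution of $f(\alpha)$, and let $p_f$ be its PDF if it has one. We write $\|\cdot\|_1$ for the total variation norm, so that $\|\mu_f-\mu_g\|_1=\|p_f-p_g\|_{L^1}$ when both PDFs exist. The pushforward of a measure $\nu$ by $T$ is $T_*\nu$, Lebesgue measure is $|\cdot|$, and $\hat e_j$ is the $j$-th unit vector.

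Let $\|\xi\|_{\rm Lip}:=\max\{\sup|\xi|,\,{\rm Lip}\,\xi\}$. Our goal is to determine the **worst-case density error**
$$
E_f(\eta):=\sup\big\{\|\mu_f-\mu_g\|_1:\ \|g-f\|_{\rm Lip}\le\eta\big\}.
$$

A *strip of width $\eta$* is a set
$$
S=\{y\in\mathbb R^n:\ \psi(y')\le y_j<\psi(y')+\eta\}, \tag{2.1}
$$
where $1\le j\le n$, $y'$ lists the other coordinates, and $\psi$ is Borel. The **concentration function** of a finite measure $\nu$ is
$$
Q(\nu;\eta):=\sup\{\nu(S):\ S\text{ is a strip of width }\eta\},\qquad Q_f(\eta):=Q(\mu_f;\eta).
$$
For $n=1$ strips are intervals, and $Q_f$ is Lévy's concentration function. In all cases $Q_f(A\eta)\le\lceil A\rceil Q_f(\eta)$.

### 2.1. Admissible quantities of interest

We call a map *subanalytic* if its graph is globally subanalytic, i.e., definable in the structure $\mathbb R_{\rm an}$ (see Appendix A). Functions analytic in a neighborhood of $\Omega$ are subanalytic, and so are semialgebraic functions. The class is closed under arithmetic operations, composition, maxima, and definition by finitely many cases. Its members need not be continuous.

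A family $\{f_\lambda\}$ with a finite-dimensional parameter $\lambda$ is subanalytic if $(\lambda,\alpha)\mapsto f_\lambda(\alpha)$ is. For example, all polynomials of degree at most $k$ form one such family, with no bound on their coefficients.

## 3. Review of existing results

### 3.1. Surrogate models

Convergence of surrogate densities is studied in [4, 9, 18]. The rates of [9], and the multidimensional rates of Sagiv [18], assume $|\nabla f|\ge\kappa>0$. For $d=1$, Sagiv also allows critical points. If $f-f(\alpha_0)$ vanishes there to order $k$, he bounds the PDF error of a Legendre approximation $g$ by a multiple of $\|f-g\|_{H^1}^{1/(2k-1)}$.

### 3.2. Distributions of polynomial and analytic maps

Total variation estimates for polynomials of Gaussian or log-concave inputs are well developed [3, 14, 16]. For two scalar polynomials of degree $k$, Kosov [14] obtains the exponent $1/k$ in terms of their $L^2$ distance.

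For nondegenerate polynomial maps into $\mathbb R^n$, Kosov and Zhukova [16] show that a translation by $\eta$ changes the density by $O(\eta^{1/(n(k-1)+1)})$ in $L^1$. For two such maps, they obtain the exponent $1/(n(k-1)+2)$ in terms of the Kantorovich–Rubinstein distance. They treat Sobolev maps under Malliavin-type nondegeneracy conditions in [15].

The polynomial estimates are dimension-free and use weaker distances than $\|\cdot\|_{\rm Lip}$, and we do not improve on them in these respects. Their exponents, however, are those of the worst map of a given degree. Theorem 4.1 gives the correct order for each map, including logarithms, and the surrogate need not be a polynomial.

Glazer, Hendel, and Sodin [12] relate the integrability of $p_f$, for analytic $f$, to log canonical thresholds.

### 3.3. Origins of the method

The closest result in spirit is the stationary set estimate of Basu, Guo, Zhang, and Zorin-Kranich [2]. They bound an oscillatory integral with a semialgebraic phase by the concentration function of the phase. Their tool is that volumes of slices are piecewise monotone, by o-minimality and [6, 7]. We borrow this idea, which already handles translations of a scalar $f$.

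Decomposing a measure along curves in order to compare distributions is the stratification method of Davydov, Lifshits, and Smorodina [8]. Our additional ingredient is the choice of the curves. We construct them from Knothe–Rosenblatt maps [13, 17] on the level sets of $f$. Within each of boundedly many pieces of $\Omega$, all the curves then carry the *same* output density, and o-minimality bounds their lengths uniformly.

## 4. Density estimation with an arbitrary surrogate

**Theorem 4.1.** *Let $f:\Omega\to\mathbb R^n$ belong to a subanalytic family. There is a constant $K_0$, which depends only on the family, such that for every $\eta>0$,*
$$
2Q_f(\eta)\ \le\ \max_{1\le j\le n}\|\mu_f-\mu_{f+\eta\hat e_j}\|_1\ \le\ E_f(\eta)\ \le\ K_0\,\Gamma(c)\,Q_f(\eta). \tag{4.1}
$$

*Proof.* See Appendix B. ∎

The surrogate need not be subanalytic or twice differentiable, and $\mu_f$ need not have a density. Since (4.1) is homogeneous in $c$, it also holds for unnormalized weights.

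Every estimate for translations now extends to all Lipschitz perturbations. For example, let $\alpha$ be uniform, and let $f$ be a polynomial map of degree $k\ge2$ that has a PDF. The translation estimate of [16] gives $E_f(\eta)=O(\eta^{1/(n(k-1)+1)})$.

### 4.1. Convergence rates

**Corollary 4.2.** *Let $f:\Omega\to\mathbb R^n$ be subanalytic. Then $E_f(\eta)=O(\eta)$ if and only if $f(\alpha)$ has a PDF of bounded variation on $\mathbb R^n$. For $n=1$, this holds if and only if it has a bounded PDF. If $n=1$ and $p_f\in L^q$ with $1<q\le\infty$, then*
$$
E_f(\eta)\le K_0\Gamma(c)\,\|p_f\|_q\,\eta^{1-1/q}.
$$

*Proof.* The first claim follows from (4.1) and the characterization of bounded variation by difference quotients. For $n=1$, the bound $Q_f(\eta)=O(\eta)$ says that the cumulative distribution function is Lipschitz. The last claim is Hölder's inequality. ∎

For analytic functions, it is enough to examine finitely many levels.

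**Corollary 4.3.** *Let $f$ be scalar, nonconstant on $\Omega$, and analytic in a neighborhood of $\Omega$. Let $\Sigma$ be the finite set of its critical values on $\Omega$. Then for $0<\eta\le1$,*
$$
E_f(\eta)\asymp\eta+\sum_{y\in\Sigma}\big|\{\alpha\in\Omega:\ |f(\alpha)-y|\le\eta\}\big|,
$$
*with constants that depend on $f$ and $c$.*

*Proof.* See Appendix C. ∎

These volumes are classical objects [1, 7]. As $\eta\to0$, each is comparable to $\eta^\theta|\log\eta|^l$, where $\theta$ is the real log canonical threshold of $f-y$ on $\Omega$ and $l\ge0$ is an integer.

### 4.2. Finite smoothness and unbounded inputs

In the rest of Sec. 4, and in Sec. 5, the output is scalar. The uniformity of $K_0$ lets us localize Theorem 4.1. For a cube $I\subseteq\Omega$, let
$$
Q_{f,I}(\epsilon):=\sup_y\big|\{\alpha\in I:\ y\le f(\alpha)<y+\epsilon\}\big|.
$$

**Lemma 4.4.** *Let $I$ have side $\delta$, and let $P$ be a polynomial of degree at most $k$. Suppose that on $I$, both $f-P$ and $g-P$ are bounded by $\epsilon$ and are $(\epsilon/\delta)$-Lipschitz. Then*
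$$
\|f_*(c\mathbb 1_I\,d\alpha)-g_*(c\mathbb 1_I\,d\alpha)\|_1\le K(d,k,c)\,Q_{f,I}(\epsilon).
$$

*Proof.* Rescale $I$ to $\Omega$, which does not increase $\Gamma(c)$. Apply Theorem 4.1 to $P$, once with the surrogate $f$ and once with $g$. Finally, $Q_{P,I}(\epsilon)\le Q_{f,I}(3\epsilon)\le3Q_{f,I}(\epsilon)$. ∎

Using Taylor polynomials on small cubes, as in Yomdin's quantitative Sard theorem [19], we can drop subanalyticity at a price.

**Corollary 4.5.** *If $f\in C^r(\Omega)$, $r\ge1$, and $0<\eta\le1$, then*
$$
2Q_f(\eta)\le E_f(\eta)\le K\eta^{-d/r}Q_f(\eta),
$$
*where $K$ depends only on $d$, $r$, $c$, and a bound on $\|f\|_{C^r}$. If $f\in C^\infty(\Omega)$, then $E_f(\eta)=\eta^{-o(1)}Q_f(\eta)$ as $\eta\to0$.*

*Proof.* The proof of the lower bound in (4.1) applies to every Borel $f$. For the upper bound, divide $\Omega$ into $\lceil\eta^{-1/r}\rceil^d$ equal cubes. On each one, apply Lemma 4.4 with a Taylor polynomial of degree $r-1$ and $\epsilon=C\eta$. Each cube contributes at most $CQ_f(\eta)$. ∎

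*Remark 4.6.* For $d=1$, the factor $\eta^{-1/r}$ cannot be improved uniformly on bounded subsets of $C^r$. Let $\sigma$ be smooth, constant on $[0,\frac12]$, and strictly increasing on $[\frac12,1]$, with $\sigma(t+1)=\sigma(t)+2$. For an integer $N$, set $\eta=N^{-r}$ and $f(\alpha)=\eta\sigma(N\alpha)$, and take $c\equiv1$. These functions are bounded in $C^r$, and $Q_f(\eta)\le1/N$. The atoms of $\mu_f$ have total mass $\frac12$ and are disjoint from those of $\mu_{f+\eta}$, so $E_f(\eta)\ge1$.

*Remark 4.7.* Let $\alpha$ be a standard Gaussian vector in $\mathbb R^d$, let $f$ be a polynomial of degree $k$, and let $\eta\le\frac12$. Set $R=\lceil\sqrt{2|\log\eta|}\,\rceil$. If $\|g-f\|_{\rm Lip}\le\eta$ on $[-R,R]^d$, then
$$
\|\mu_f-\mu_g\|_1\le K(d,k)\,|\log\eta|^d\,Q_f(\eta)+4d\eta .
$$
Indeed, the complement of the box has probability at most $2d\eta$. The box consists of $(2R^2)^d$ cubes of side $1/R$. On each of them the rescaled weight has $\Gamma(c)\le C(d)$, and Theorem 4.1 applies.

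## 5. Accuracy of spline-based density estimation

Consider the uniform grid of spacing $h$ on $[0,1]$, and an operator $S_hv=\sum_iv(ih)L_i$. We assume that the $L_i$ are continuous, that they are polynomials of degree at most $m$ on each grid interval, and that $S_h$ reproduces polynomials of degree at most $m$. We also assume the locality estimate
$$
|L_i(t)|+h|L_i'(t)|\le A_0\,\rho^{|t/h-i|}, \tag{5.1}
$$
where $A_0$ and $\rho<1$ do not depend on $h$. These assumptions hold for piecewise Lagrange interpolation, and for the not-a-knot cubic spline used in [9] (see Appendix D).

Let $s$ be obtained by applying $S_h$ to $f$ in each variable. Constants in this section may depend on $d$, $m$, $c$, $A_0$, and $\rho$.

**Corollary 5.1.** *If $f\in C^{m+1}(\Omega)$ is subanalytic, then $\|\mu_f-\mu_s\|_1\le K(f)\,Q_f(h^m)$. In particular, the error is $O(h^m)$ if $f(\alpha)$ has a bounded PDF.*

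*Proof.* By (D.1) with $r=m+1$, we have $\|f-s\|_{\rm Lip}\le Ch^m$. Apply Theorem 4.1. ∎

For $f=\alpha_1^k$ this gives $h^{m/k}$, which deteriorates as $k$ grows. By Theorem 4.1, nothing better follows from the bound $\|f-s\|_{\rm Lip}\le Ch^m$ alone. Splines nevertheless do better, because their values are more accurate than their gradients, and because their error is small where $f$ is flat.

Write $|D^jf|:=\max_{|v|=1}|\partial_v^jf|$. For $k\ge2$, let $r=\max\{k,m+1\}$. Let $\mathcal F_k(B,\kappa)$ be the class of $f\in C^r(\Omega)$ such that:

1. $|D^jf|\le B$ for $0\le j\le r$.
2. For each $a\in\Omega$ there are $1\le j\le k$ and a unit vector $v$ such that $|\partial_v^jf(\alpha)|\ge\kappa$ for all $\alpha\in\Omega$ with $|\alpha-a|\le\kappa$.

We say that $f$ has *finite type $k$* if its derivatives of orders $1,\dots,k$ have no common zero. By compactness, every $C^r$ function of finite type $k$ belongs to $\mathcal F_k(B,\kappa)$ for some $B$ and $\kappa$.

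**Theorem 5.2.** *Let $m\ge2$ and $k\ge2$, and set $\gamma=\max\{1,\frac{m+1}{k}\}$.*

1. *For all $f\in\mathcal F_k(B,\kappa)$, we have $\|\mu_f-\mu_s\|_1\le K(k,B,\kappa)\,h^\gamma$.*
2. *Let $\kappa\le1$, and let $B$ be sufficiently large in terms of $k$ and $m$. Every estimator of $\mu_f$ that uses only the grid values of $f$ has an error of at least $K^{-1}h^\gamma$ for some $f\in\mathcal F_k(B,\kappa)$, where $K$ is independent of $h$.*
3. *For the fixed function $f=\alpha_1^k$ with $k\ge m+1$, we have $\|\mu_f-\mu_s\|_1\asymp h$ as $h\to0$.*

*Proof.* See Appendix E. ∎

For cubic splines, the worst-case rates are therefore as follows.

| Type of $f$ | $k=1$ (see [9]) | $k=2$ | $k=3$ | every $k\ge4$ |
|---|---|---|---|---|
| $L^1$ error | $h^3$ | $h^2$ | $h^{4/3}$ | $h$ |

A nonconstant function that is analytic near $\Omega$ has finite type. Hence, for $m\ge2$, *the spline density converges at least at first order for every such function, in every dimension*. By part 3, no higher order holds for all of them.

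## 6. Examples

**Sums of powers.** Let $f=\sum_j\alpha_j^{k_j}$ with integers $k_j\ge2$. The only critical value is $0$, so Corollary 4.3 gives
$$
E_f(\eta)\asymp\eta^{\min\{1,\ \sum_j1/k_j\}}.
$$
Thus $\alpha_1^4+\dots+\alpha_4^4$ obeys a linear estimate despite its degenerate minimum. A bound in terms of the degree alone gives the exponent $1/4$.

**The two-dimensional test function of [9].** On $[-1,1]^2$, let
$$
f=\tanh(6\alpha_1\alpha_2+\alpha_1/2)+(\alpha_1+\alpha_2)/3 .
$$
With $\alpha_1=u+v$ and $\alpha_2=u-v-\frac1{12}$, this becomes $\tanh(6u^2-6v^2)+\frac23u-\frac1{36}$. Its critical points satisfy $v=0$ and $-u\,{\rm sech}^2(6u^2)=\frac1{18}$.

On $u<0$, the left-hand side of the last equation has a single critical point, a maximum that exceeds $\frac1{18}$. The equation therefore has two simple roots, and both critical points of $f$ are nondegenerate. The one with $u\approx-0.056$ is a saddle.

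By the Morse lemma and Corollary 4.3, $E_f(\eta)\asymp\eta|\log\eta|$ as $\eta\to0$. Corollary 5.1 then gives the bound $O(h^3|\log h|)$ for cubic splines, although the gradient hypothesis of [9] fails.

## 7. Discussion

For subanalytic models, the worst-case effect of a surrogate with a given value and gradient error is determined, up to a constant, by the output distribution. This conclusion has three limitations.

First, it concerns the $L^1$ error, whereas [9] also considers $L^q$ errors. At critical points some restriction of this kind is necessary. The function $f=\alpha_1^2+\alpha_2^2$ has a bounded PDF, but the admissible surrogate $g=\max\{f,\eta^2/4\}$, with $\eta\le1$, has an atom.

Second, $K_0$ comes from o-minimal finiteness theorems and is not explicit. Remark 4.6 shows that some control of the complexity of $f$ is needed. We do not know whether, for polynomials of a fixed degree, $K_0$ can be chosen independently of $d$, as in the estimates of [14, 16].

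Third, our extensions to smooth models and to Gaussian inputs lose factors of $\eta^{-o(1)}$ and $|\log\eta|^d$, respectively. We have not determined whether these losses are necessary for a fixed $f$.

## Appendix A. Facts from o-minimal geometry

The structure $\mathbb R_{\rm an}$ is the real field expanded by all restrictions to cubes of functions analytic near those cubes. Adding the exponential function gives $\mathbb R_{\rm an,exp}$. Both structures are o-minimal [11]. Below, *definable* means definable in $\mathbb R_{\rm an,exp}$.

Each structure is closed under Boolean operations and projections, and hence under composition, inversion, suprema, infima, and differentiation. Definable sets are Borel.

Call a function on $\mathbb R^n$ *$M$-monotone* if every axis-parallel line is a union of finitely many points and at most $M$ open intervals, on each of which the function is monotone. We use the following standard facts [10, Chs. 3, 6, 7].

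- **(A1)** The members of a definable family of functions are $M$-monotone with a common $M$.
- **(A2)** For a definable family of subsets of $\mathbb R^n$, there is an $M$ with two properties. Every discrete member has at most $M$ points. Every member with empty interior is covered by $M$ Borel graphs $\{y_j=\psi(y')\}$, where $j$ may vary from graph to graph. Both statements follow from cell decomposition.
- **(A3)** A definable map on an open set is $C^1$ on an open subset of full measure. Every definable map has a definable right inverse on its image.

We also use the theorem of Comte, Lion, and Rolin [7]; see also [6, Theorem 1.3].

- **(A4)** If $J(x,z)\ge0$ is subanalytic, then the set of $x$ where $\int J(x,z)\,dz<\infty$ is subanalytic. On this set, the integral is a polynomial in subanalytic functions of $x$ and their logarithms. In particular, it is definable.

## Appendix B. Proof of Theorem 4.1

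For the lower bound, let $S$ be the strip (2.1), and let $H=\{y_j<\psi(y')+\eta\}$. Then
$$
\mu_f(H)-\mu_{f+\eta\hat e_j}(H)=\mu_f(S).
$$
This proves the first inequality in (4.1). The second holds by the definition of $E_f$.

The upper bound is proved in four steps.

1. We decompose the input measure into sections of $f$ that carry a common output density.
2. We prove three estimates for $M$-monotone functions.
3. We bound the effect of the surrogate on one section.
4. We average over the sections.

### Step 1

**Lemma B.1.** *Let $f$ belong to a subanalytic family. Up to a null set, $\Omega$ is a disjoint union of sets $R_0,R_1,\dots,R_M$, where $M$ depends only on the family, with the following properties.*

1. *The set $f(R_0)$ is covered by $M$ Borel graphs.*
2. *For each $i\ge1$ there are $p:\mathbb R^n\to[0,\infty)$ and $X:\mathbb R^n\times(0,1)^{d-n}\to\Omega$ such that*
$$
X_*\big(p(y)\,dy\,du\big)=\mathbb 1_{R_i}\,d\alpha,\qquad f(X(y,u))=y\quad\text{for }p\,dy\,du\text{-a.e. }(y,u). \tag{B.1}
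$$
*Both $p$ and $X$ are definable, jointly with the parameter of the family.*

*If $d<n$, only $R_0$ is present.*

*Proof.* All the constructions below are definable jointly with the parameter. Let $V$ be the set of interior points of $\Omega$ near which $f$ is $C^1$. By (A3), it has full measure.

Let $R_0=\{\alpha\in V:{\rm rank}\,Df<n\}$. If $f(R_0)$ had an interior point, (A3) would give a $C^1$ map $\chi$ from an open set into $R_0$ with $f\circ\chi={\rm id}$. This contradicts the chain rule. Item 1 now follows from (A2).

Partition $V\setminus R_0$ according to the first nonvanishing $n\times n$ minor of $Df$. Consider one part, and reorder the variables so that this minor involves $\alpha_1,\dots,\alpha_n$. The map
$$
\Psi(\alpha)=(f(\alpha),\alpha_{n+1},\dots,\alpha_d)
$$
is a local diffeomorphism near each point of the part. Its fibers in the part are discrete, so by (A2) their cardinality is uniformly bounded. Sorting the points of each fiber lexicographically splits the part into boundedly many subanalytic sets on which $\Psi$ is injective. These are the sets $R_i$.

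Fix $i$, and write $\Psi^{-1}$ for the inverse of $\Psi|_{R_i}$. The measure $\Psi_*(\mathbb 1_{R_i}d\alpha)$ on $\mathbb R^n\times[0,1]^{d-n}$ has the subanalytic density
$$
J(y,z)=|\det D\Psi(\Psi^{-1}(y,z))|^{-1}\ \text{ on }\Psi(R_i),\qquad J=0\ \text{ elsewhere.}
$$
Let $p(y)=\int J(y,z)\,dz$ where this is finite, and let $p(y)=0$ on the remaining null set. For $1\le l\le d-n$, let
$$
F_l(y,z_1,\dots,z_{l-1};t)=\int_{\{z_l\le t\}}J(y,z)\,dz_l\cdots dz_{d-n}.
$$
By (A4), $p$ and the $F_l$ are definable. Define successively the conditional quantiles
$$
Z_l(y,u)=\min\big\{t\in[0,1]:\ F_l(y,Z_1,\dots,Z_{l-1};t)\ge u_lF_l(y,Z_1,\dots,Z_{l-1};1)\big\}.
$$
If the total mass $F_l(\,\cdot\,;1)$ is zero or infinite, set $Z_l=0$ instead.

The map $Z$ is definable. When $p(y)>0$, the map $Z(y,\cdot)$ is the Knothe–Rosenblatt map from the uniform distribution to $J(y,z)\,dz/p(y)$. Hence $(y,u)\mapsto(y,Z(y,u))$ pushes $p\,dy\,du$ to $J\,dy\,dz$.

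Set $X(y,u)=\Psi^{-1}(y,Z(y,u))$ where this is defined, and $X=0$ elsewhere. Then (B.1) holds. When $d=n$, the variables $z$ and $u$ are absent and $p=J$. ∎

### Step 2

For a function $v$ on $\mathbb R^n$, let
$$
\mathcal I_jv(y)=\inf_{|t|\le\eta}v(y+t\hat e_j),\qquad \mathcal S_jv(y)=\sup_{|t|\le\eta}v(y+t\hat e_j).
$$

**Lemma B.2.** *Let $p\ge0$ be integrable and $M$-monotone, and let $Q=Q(p\,dy;\eta)$. Let $0\le\theta\le1$ and $0\le v\le p$, and assume that $p$, $\theta$, and $v$ are definable.*

1. *If $A\in\mathbb N$ and $\int_L\theta\le A\eta$ on every line $L$ parallel to $\hat e_j$, then $\int\theta p\le AMQ$.*
2. *If $\theta$ is $M$-monotone, then $\int(\mathcal S_j\theta-\theta)\,p\le3M^2Q$.*
3. *If $v$ is $M$-monotone, then $\int(v-\mathcal I_jv)\le2MQ$.*

*Proof.* Index the lines parallel to $\hat e_j$ by $y'$, and discard the null set of lines on which $p$ is not integrable. Let
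$$
\omega(y')=\sup_a\int_a^{a+\eta}p\,dy_j .
$$
The supremum may be taken over rational $a$. A maximum over finitely many rationals is attained at a Borel function $a=\psi(y')$, which defines a strip. Monotone convergence therefore gives
$$
\int\omega(y')\,dy'\le Q. \tag{B.2}
$$

*Item 1.* Consider an interval on which $p$ is monotone. Under the constraints on $\theta$, the integral of $\theta p$ over it is largest when $\theta$ is the indicator of a subinterval of length at most $A\eta$, placed at the end where $p$ is largest. (If that end is infinite, then $p$ vanishes on the interval.) The interval thus contributes at most $A\omega(y')$. Sum over the $M$ intervals and use (B.2).

*Item 2.* Let $\theta$ be, say, nondecreasing on $(a,b)$. The points within $\eta$ of an endpoint contribute at most $2\eta$ to $\int_a^b(\mathcal S_j\theta-\theta)$. Elsewhere the integrand is $\theta(t+\eta)-\theta(t)$, whose integral telescopes to at most $\eta$. Apply item 1 to $\mathcal S_j\theta-\theta$ with $A=3M$.

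*Item 3.* Let $v$ be, say, nondecreasing on $(a,b)$. We may assume $b<\infty$, since otherwise $v=0$ there. On $(a+\eta,b-\eta)$ we have $\mathcal I_jv(t)=v(t-\eta)$. Hence
$$
\int_a^b(v-\mathcal I_jv)\le\int_{\max\{a,b-2\eta\}}^bv\le2\omega(y').
$$
Sum over the intervals and use (B.2). ∎

### Step 3

**Lemma B.3.** *Let $p:\mathbb R^n\to[0,\infty)$ be integrable, let $X:\mathbb R^n\to\Omega$, and let $(p,X)$ belong to a definable family. For $\xi:\Omega\to\mathbb R^n$ with $\|\xi\|_{\rm Lip}\le\eta$, set*
$$
d\nu=c(X(y))\,p(y)\,dy,\qquad T(y)=y+\xi(X(y)).
$$
*Then*
$$
\|T_*\nu-\nu\|_1\le K(\max c+{\rm Lip}\,c)\,Q(p\,dy;\eta),
$$
*where $K$ depends only on the family.*

*Proof.* Write $Q=Q(p\,dy;\eta)$. Let $U$ be the set of points near which $X$ is $C^1$. It is open and has full measure. Define
$$
\theta_0=\min\Big\{1,\ \eta\sum_j|\partial_jX|\Big\}\ \text{ on }U,\qquad\theta_0=1\ \text{ off }U,\qquad p_0=p.
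$$
For $1\le j\le n$, let $\theta_j=\mathcal S_j\theta_{j-1}$ and $p_j=\mathcal I_jp_{j-1}$. Thus $\theta_n(y)$ is the supremum of $\theta_0$, and $p_n(y)$ is the infimum of $p$, over the cube $C_y=y+[-\eta,\eta]^n$.

These functions form definable families, with $\eta$ as an additional parameter, and they do not involve $\xi$ or $c$. By (A1), they and the coordinates of $X$ are $M$-monotone, where $M$ depends only on the family.

The coordinates of $X$ take values in $[0,1]$. Hence
$$
\int_{L\cap U}|\partial_jX|\le dM
$$
on every line $L$ parallel to $\hat e_j$. Applying Lemma B.2(1) to each function $\mathbb 1_U\min\{1,\eta|\partial_jX|\}$ gives $\int\theta_0p\le ndM^2Q$. Applying items 2 and 3 for $j=1,\dots,n$ then gives
$$
\int\theta_np\le n(d+3)M^2Q,\qquad\int(p-p_n)\le2nMQ. \tag{B.3}
$$

Let $G=\{\theta_n\le\frac12\}$. For $y\in G$, the cube $C_y$ lies in $U$. On this cube $X$ is $(\theta_n(y)/\eta)$-Lipschitz, and so $\xi\circ X$ is $\theta_n(y)$-Lipschitz.

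The map $T$ is injective on $G$. Indeed, suppose that $T(y)=T(\tilde y)$ with $y,\tilde y\in G$. Then $|y-\tilde y|\le2\eta$, so their midpoint lies in $C_y\cap C_{\tilde y}$. Consequently
$$
|y-\tilde y|=|\xi(X(y))-\xi(X(\tilde y))|\le\tfrac12|y-\tilde y|,
$$
and $y=\tilde y$.

Moreover, $T$ is locally Lipschitz on $U$, and $T(y)\in C_y$. For almost every $y\in G$ we therefore have
$$
|\det DT|\ge(1-\theta_n)^n,\qquad p\circ T\ge p_n,\qquad c\circ X\circ T\ge c\circ X-\theta_n\,{\rm Lip}\,c. \tag{B.4}
$$

Let $w=(c\circ X)\,p$, and let
$$
\tilde w=\mathbb 1_G\min\{w,\ (w\circ T)\,|\det DT|\}.
$$
The measure $T_*(\tilde w\,dy)$ is at most $T_*\nu$, since $\tilde w\le w$. It is also at most $\nu$, by injectivity and the change of variables formula. Hence
$$
\|T_*\nu-\nu\|_1\le2\int(w-\tilde w).
$$
On $G$, (B.4) gives
$$
w-\tilde w\le(\max c)(p-p_n)+(n\max c+{\rm Lip}\,c)\,\theta_np .
$$
Off $G$, we have $w\le2(\max c)\,\theta_np$. The lemma follows from (B.3). ∎

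### Step 4

Let $g=f+\xi$ with $\|\xi\|_{\rm Lip}\le\eta$. Let $\mu_f^i$ and $\mu_g^i$ be the pushforwards of $c\mathbb 1_{R_i}d\alpha$ by $f$ and $g$.

Every graph lies in a strip of width $\eta$. By Lemma B.1(1),
$$
\|\mu_f^0-\mu_g^0\|_1\le2\,{\rm Prob}\{\alpha\in R_0\}\le2MQ_f(\eta).
$$

For $i\ge1$, let $\nu_u$ and $T_u$ be as in Lemma B.3 for the pair $(p,X(\cdot,u))$. These pairs form a definable family, with $u$ among its parameters. By (B.1), $g(X(y,u))=T_u(y)$ for $p\,dy\,du$-almost every $(y,u)$, and so
$$
\mu_f^i=\int\nu_u\,du,\qquad\mu_g^i=\int(T_u)_*\nu_u\,du .
$$
The density $p$ does not depend on $u$, and
$$
p\,dy=f_*(\mathbb 1_{R_i}d\alpha)\le\mu_f/\min c .
$$
Lemma B.3 therefore yields $\|\mu_f^i-\mu_g^i\|_1\le K\Gamma(c)Q_f(\eta)$. Summing over $0\le i\le M$ completes the proof. ∎

## Appendix C. Proof of Corollary 4.3

By Theorem 4.1, it suffices to estimate $Q_f$. Replacing $c$ by $1$ changes $Q_f$ by a bounded factor, so we assume $c\equiv1$.

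For the lower bound, $Q_f(\eta)\ge C^{-1}\eta$ because $f$ is bounded. Also, $|\{|f-y|\le\eta\}|\le3Q_f(\eta)$ for every $y$.

For the upper bound, note that the set $R_0$ of Lemma B.1 is null. Thus $p_f$ is a finite sum of definable functions, and it is piecewise monotone by (A1).

The density is bounded outside any neighborhood of $\Sigma$. Indeed, on the preimage of the complement of such a neighborhood we have $\max_j|\partial_jf|\ge\kappa$ for some $\kappa>0$. Since $f$ is $M$-monotone, integration along lines shows that each set $\{|\partial_jf|\ge\kappa\}$ contributes at most $M/\kappa$ to $p_f$.

On a small one-sided neighborhood of $y\in\Sigma$, the density is either bounded or increases toward $y$. The part of an interval of length $\eta$ that lies in this neighborhood has mass at most $C\eta$ in the first case, and at most $|\{|f-y|\le\eta\}|$ in the second. Adding these contributions proves the claim. ∎

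## Appendix D. Local properties of spline interpolation

We first verify (5.1) for the not-a-knot cubic spline on $N=1/h\ge3$ intervals. Let $v_i$ be the data, and let $b_i=h^{-2}(v_{i-1}-2v_i+v_{i+1})$. The second derivatives $z_i$ at the nodes satisfy
$$
z_{i-1}+4z_i+z_{i+1}=6b_i,\qquad1\le i\le N-1 .
$$
The end conditions are $z_0=2z_1-z_2$ and $z_N=2z_{N-1}-z_{N-2}$. They reduce the first and last equations to $z_1=b_1$ and $z_{N-1}=b_{N-1}$.

In the resulting tridiagonal system, each off-diagonal row sum is at most half the diagonal entry. For the data $v_i=\delta_{il}$, the Neumann series gives $|z_i|\le Ch^{-2}2^{-|i-l|}$. A cubic is determined by its values and second derivatives at two points, so (5.1) follows with $\rho=\frac12$. Cubics are reproduced because the system has a unique solution.

Now let $S_h$ be any operator as in Sec. 5, and let $f\in C^r(\Omega)$ with $r\ge m+1$ and $|D^rf|\le B$. Let $I$ be a grid cell, let $a\in I$, and let $P$ be the Taylor polynomial of $f$ of degree $m$ at $a$. Then on $I$, for both $v=f$ and $v=s$,
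$$
|v-P|+h|\nabla(v-P)|\le\epsilon(a):=C\Big(h^r+\sum_{m<j<r}|D^jf(a)|\,h^j\Big). \tag{D.1}
$$

For $v=f$ this is Taylor's theorem. For $v=s$, note that $s-P$ is the spline of $f-P$. At a node $z$, Taylor's theorem bounds $|f-P|$ by a constant times the parenthesis in (D.1) times $(1+|z-a|/h)^r$. The last factor is summable against the exponential decay in (5.1).

## Appendix E. Proof of Theorem 5.2

Recall that $r=\max\{k,m+1\}$, so that $\gamma=r/k$. Constants may depend on $k$, $B$, and $\kappa$, but not on $f$ or $h$.

### Step 1

We first find a length scale on which $f$ is nearly affine.

**Lemma E.1.** *For $f\in\mathcal F_k(B,\kappa)$, there is a measurable $\ell:\Omega\to[0,1]$ such that $|\{\ell<t\}|\le Ct$ for all $t>0$, and such that wherever $\ell>0$,*
$$
|\nabla f|\ge C^{-1}\ell^{k-1},\qquad|D^if|\le C\ell^{1-i}|\nabla f|\quad(1\le i\le r). \tag{E.1}
$$

*Proof.* Up to a null set, $\Omega$ is covered by boundedly many open convex sets $W\subset\Omega$, on each of which $|\partial_v^jf|\ge\kappa$ for some $1\le j\le k$ and some unit vector $v$. It suffices to construct $\ell$ on one such $W$.

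Let $\mathcal V=v+\{0,\delta,\dots,r\delta\}^d$. Choose the constant $\delta$ so small that $\frac12\le|w|\le2$ and $|\partial_w^jf|\ge\kappa/2$ on $W$ for all $w\in\mathcal V$. Since $\partial_w^if$ is a polynomial in $w$ of degree $i\le r$,
$$
|D^if|\le C\max_{w\in\mathcal V}|\partial_w^if|. \tag{E.2}
$$

For $\alpha\in W$ and $w\in\mathcal V$, consider $\phi(t)=f(\alpha+tw)$ on the interval where $\alpha+tw\in W$. By Rolle's theorem, $\phi',\dots,\phi^{(j-1)}$ have at most $k^2$ zeros in total. Let $\ell_w(\alpha)$ be the distance from $0$ to these zeros and the two endpoints. Set $\ell=\min\{1,\min_w\ell_w\}$. Fubini's theorem gives $|\{\ell<t\}|\le Ct$.

We claim that for $1\le i\le j$, we have $|\phi^{(i)}(t)|\asymp|\phi^{(i)}(0)|$ when $|t|<2^{i-j}\ell$. This holds for $i=j$, since $\kappa/2\le|\phi^{(j)}|\le C$.

Suppose that it holds for $i+1$. Write $\tau=2^{i+1-j}\ell$ and $b=|\phi^{(i+1)}(0)|$. On $(-\tau,\tau)$, the function $\phi^{(i)}$ is monotone, has a slope comparable to $b$ in absolute value, and has no zero. Hence $|\phi^{(i)}|\ge C^{-1}b\tau$ on $(-\tau/2,\tau/2)$, whereas its oscillation is at most $Cb\tau$. This proves the claim for $i$, and also shows that
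$$
\ell\,|\phi^{(i+1)}(0)|\le C|\phi^{(i)}(0)| .
$$

Iterating gives $|\phi'(0)|\ge C^{-1}\ell^{j-1}$, and $|\phi^{(i)}(0)|\le C\ell^{1-i}|\phi'(0)|$ for $i\le j$. The second bound also holds for $j<i\le r$, because then $|\phi^{(i)}|\le C\le C'\ell^{1-j}|\phi'(0)|$ and $\ell\le1$. Together with (E.2), this proves (E.1). ∎

### Step 2

We prove part 1, and may assume that $h\sqrt d<\kappa$. Let $I(a)$ be the cell that contains $a$, and set
$$
q(a)=h^{-d}\,Q_{f,I(a)}(\epsilon(a))\le1 .
$$
Apply Lemma 4.4 and (D.1) in each cell, and average over the choice of $a$ in that cell. This gives
$$
\|\mu_f-\mu_s\|_1\le C\int_\Omega q(a)\,da. \tag{E.3}
$$

The one-dimensional sublevel set estimate [5] states that if $|\phi^{(j)}|\ge b$ on an interval, then $|\{|\phi|\le\epsilon\}|\le C_j(\epsilon/b)^{1/j}$. Integrating over parallel lines, we obtain for any unit vector $v$
$$
|\partial_v^jf|\ge b\ \text{ on }I\quad\Longrightarrow\quad Q_{f,I}(\epsilon)\le Ch^{d-1}(\epsilon/b)^{1/j}. \tag{E.4}
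$$

Let $A\ge1$ be a large constant. We split the integral in (E.3) into two regions.

*The region $\ell<Ah$.* If $k\le m+1$, then $\epsilon(a)=Ch^r$, and (E.4) gives $q\le Ch^{\gamma-1}$. If $k>m+1$, the same bound holds because $\gamma=1$ and $q\le1$. The region has measure $O(h)$, so it contributes $O(h^\gamma)$.

*The region $\ell\ge Ah$.* By Taylor's theorem and (E.1), for $z\in I(a)$,
$$
|\nabla f(z)-\nabla f(a)|\le C\Big(h^{r-1}+\sum_{2\le i<r}|D^if(a)|h^{i-1}\Big)\le C\frac h{\ell(a)}|\nabla f(a)| .
$$
For large $A$, the derivative of $f$ in the direction of $\nabla f(a)$ is therefore at least $|\nabla f(a)|/2$ on $I(a)$. By (E.4) with $j=1$, and by (E.1),
$$
q(a)\le\frac{C\epsilon(a)}{h|\nabla f(a)|}\le Ch^{r-k}\Big(\frac h\ell\Big)^{k-1}+C\,\mathbb 1_{\{k>m+1\}}\Big(\frac h\ell\Big)^m. \tag{E.5}
$$

Since $|\{\ell<t\}|\le Ct$, a dyadic decomposition shows that $\int_{\ell\ge h}(h/\ell)^b$ is $O(h)$ for $b\ge2$, and $O(h\log(e/h))$ for $b=1$.

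For $k\ge3$, the first term of (E.5) contributes $O(h^{r-k+1})$. This is $O(h^\gamma)$, because
$$
r-k+1-\frac rk=\frac{(k-1)(r-k)}{k}\ge0 .
$$
For $k=2$ it contributes $O(h^{r-1}\log(e/h))$, which is $O(h^{r/2})$ because $r\ge3$. The second term is present only when $\gamma=1$, and it contributes $O(h)$ because $m\ge2$. This proves part 1.

### Step 3

We prove part 2. Let $a$ be the midpoint of a grid interval. Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Set
$$
f_0=(\alpha_1-a)^k,\qquad f_1=f_0+\epsilon\,\chi\Big(\frac{\alpha_1-a}h\Big),\qquad\epsilon=\beta h^r .
$$
Since $r\ge k$, we can choose $\beta>0$ independently of $h$ so that $\partial_1^kf_1\ge1$ and $2\epsilon\le(h/4)^k$. Both functions then belong to $\mathcal F_k(B,\kappa)$, and they agree on the grid.

For $0<\tau\le\frac12$,
$$
{\rm Prob}\{|f_0|\le\tau\epsilon\}\ge2(\min c)(\tau\epsilon)^{1/k}.
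$$
On the other hand, $|f_1|\le\tau\epsilon$ implies $|f_0|\le2\epsilon$. The cutoff then equals $1$, and so $|f_0+\epsilon|\le\tau\epsilon$. Hence
$$
{\rm Prob}\{|f_1|\le\tau\epsilon\}\le C\tau\epsilon^{1/k}.
$$
Since $k\ge2$, a small fixed $\tau$ gives $\|\mu_{f_0}-\mu_{f_1}\|_1\ge C^{-1}h^{r/k}$. An estimator receives the same data for both functions, so it errs by at least half of this amount on one of them.

### Step 4

We prove part 3. The upper bound is part 1. Since $S_h$ reproduces constants, $s$ depends only on $\alpha_1$. Let $\sigma_h(t)=h^{-k}s(ht)$. By (D.1) with $r=k$,
$$
|\sigma_h(t)-t^k|\le C(1+t)^{k-m-1}.
$$
Hence there is a fixed integer $J$ such that $\sigma_h>1$ for $t\ge J$, and the $\sigma_h$ are uniformly bounded on $[0,J]$.

Suppose that $\|\mu_f-\mu_s\|_1=o(h)$ along a sequence $h\to0$. Along a subsequence, $\sigma_h$ converges uniformly on $[0,J]$ to a function $\sigma$ that is a polynomial of degree at most $m$ on each unit interval. For $0<y\le1$,
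$$
{\rm Prob}\{|f|\le yh^k\}\asymp hy^{1/k},\qquad{\rm Prob}\{|s|\le yh^k\}\asymp h\,\big|\{t\in[0,J]:|\sigma_h(t)|\le y\}\big| .
$$
Applying these relations at the levels $y/2$ and $2y$, and passing to the limit, gives
$$
|\{|\sigma|\le y\}|\asymp y^{1/k},\qquad 0<y\le\tfrac12 .
$$
However, either $\sigma$ vanishes on a unit interval, or $|\{|\sigma|\le y\}|=O(y^{1/m})$. Since $m<k$, both alternatives give a contradiction as $y\to0$. ∎

## References

[1] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps, Vol. II*, Birkhäuser, 1988.

[2] S. Basu, S. Guo, R. Zhang, and P. Zorin-Kranich, *A stationary set method for estimating oscillatory integrals*, arXiv:2103.08844.

[3] V. I. Bogachev, E. D. Kosov, and G. I. Zelenov, *Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality*, Trans. Amer. Math. Soc., 370 (2018).

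[4] T. Butler, J. D. Jakeman, and T. Wildey, *Convergence of probability densities using approximate models for forward and inverse problems in uncertainty quantification*, SIAM J. Sci. Comput., 40 (2018).

[5] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999).

[6] R. Cluckers and D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J., 156 (2011).

[7] G. Comte, J.-M. Lion, and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000).

[8] Yu. A. Davydov, M. A. Lifshits, and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals*, Amer. Math. Soc., 1998.

[9] A. Ditkowski, G. Fibich, and A. Sagiv, *Density estimation in uncertainty propagation problems using a surrogate model*, SIAM/ASA J. Uncertain. Quantif., 8 (2020); arXiv:1803.10991.

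[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[11] L. van den Dries, A. Macintyre, and D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math., 140 (1994).

[12] I. Glazer, Y. I. Hendel, and S. Sodin, *Integrability of pushforward measures by analytic maps*, arXiv:2202.12446.

[13] H. Knothe, *Contributions to the theory of convex bodies*, Michigan Math. J., 4 (1957).

[14] E. D. Kosov, *Total variation distance estimates via $L^2$-norm for polynomials in log-concave random vectors*, Int. Math. Res. Not. (2021).

[15] E. Kosov and A. Zhukova, *Estimates of the total variation distance between laws of Sobolev mappings on Gaussian spaces*, arXiv:2607.25645.

[16] E. Kosov and A. Zhukova, *Nondegeneracy and regularity of polynomial pushforwards*, arXiv:2608.01516.

[17] M. Rosenblatt, *Remarks on a multivariate transformation*, Ann. Math. Statist., 23 (1952).

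[18] A. Sagiv, *Spectral convergence of probability densities for forward problems in uncertainty quantification*, arXiv:2101.07395.

[19] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983).
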